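# Sharp Complexity of Function-Value-Free Methods with an Unknown Lipschitz Constant for Sample-Average Approximations of Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of discarding function values in smooth nonconvex multi-objective optimization over a closed convex set. The gradient matrix is $L$-Lipschitz, some objective has initial gap at most $D$, and the target is a Pareto-stationarity residual at most $\varepsilon$. A method does not know $D$, and knows only an interval of ratio $\kappa\ge2$ that contains $L$. Suppose that $K=LD/\varepsilon^2$ exceeds an absolute constant. Backtracking on function values needs $O(K+\log\kappa)$ evaluations. With gradients alone, we prove that the optimal number, in the worst case over the dimension, is $\Theta(K\log\kappa)$ for deterministic methods and $\Theta(K+\sqrt K\log\kappa)$ in expectation for randomized methods. If the output must also be no worse than the starting point in every objective, with probability at least $9/10$, these orders become $\Theta(\kappa K)$ and $\Theta(K+\sqrt{\kappa K})$. For a sample-average approximation whose $N$ sample gradient matrices are each $L$-Lipschitz, our randomized algorithm reaches the target residual with $O(N+\sqrt N K+\min\{K,\sqrt{NK}\}\log\kappa)$ expected sample gradients. We prove that the last term is necessary. The other terms are known to be necessary even when $L$ is given.

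## 1. Introduction

Descent methods use function values mainly to discover a stepsize. When the objectives are expectations, these values can be expensive to obtain, and many recent methods adapt their stepsizes from gradients alone. Such methods retain the classical exponent $\varepsilon^{-2}$, which suggests that nothing is lost. We show that something is lost, and determine how much.

Let $\mathcal X\subseteq\mathbb R^n$ be nonempty, closed, and convex, and let $z_0\in\mathcal X$. For a fixed sample $\xi_1,\dots,\xi_N$, the sample-average approximation (SAA) of a stochastic multi-objective problem is

$$
\min_{z\in\mathcal X}\ F(z):=(F_1(z),\dots,F_m(z))^\top,\qquad F_i(z):=\frac1N\sum_{j=1}^N f_i(z,\xi_j).
\tag{1.1}
$$

Each $f_i(\cdot,\xi_j)$ is continuously differentiable near $\mathcal X$ and may be nonconvex. The sample gradient matrices and their average are

$$
G_j(z):=[\nabla f_1(z,\xi_j),\dots,\nabla f_m(z,\xi_j)],\qquad G(z):=\frac1N\sum_{j=1}^NG_j(z).
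$$

**Assumption 1.** There are finite constants $L,D>0$ with the following properties.

1. $\|G_j(z)-G_j(y)\|_F\le L\|z-y\|$ for all $j$ and all $z,y\in\mathcal X$.
2. $F_i(z_0)-\inf_{\mathcal X}F_i\le D$ for at least one $i$.

We then say that the problem has *type* $(L,D)$.

When $L$ is known, multi-objective steepest descent [8, 9] reaches residual $\varepsilon$ in $O(K)$ iterations, where

$$K:=LD/\varepsilon^2\ge1.$$

This order is optimal in high dimension [2]. When $L$ is unknown, a line search preserves it up to an additive logarithm. Both versions also return a point that is no worse than $z_0$ in any objective. This property is a main reason for preferring common descent to a weighted sum.

Li, Wang, and Chen [15] recently proposed a projected multi-gradient method for (1.1) that uses neither $L$ nor function values. After a step $p_k$, it updates a regularization parameter by

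$$\sigma_{k+1}=\sigma_k(1+\|p_k\|^2).$$

Rules of this kind come from single-objective work [10, 19], and De Santis, Eichfelder, and Porcelli [6] study an Adagrad-like multi-objective method. The bound in [15] is $O(\varepsilon^{-2})$, but its constant grows faster than linearly in $L$, and it does not guarantee that the output improves on $z_0$. We ask whether a better function-value-free method could remove these two limitations.

The closest lower bounds concern known constants. Chewi, Bubeck, and Salim [4] showed that function values and randomization both help in dimension one, and Zhou and Suzuki [21] treat higher-order smoothness there. For Lipschitz gradients with known $L$, these advantages disappear in high dimension [2]. For nonsmooth problems, Jordan et al. [12] showed that deterministic methods need function values. The price of unknown parameters was studied by Carmon and Hinder [3] for stochastic convex problems.

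On the algorithmic side, grid search adapts to unknown parameters at a multiplicative logarithmic cost [1]. Adaptive variance-reduced methods [11, 13] attain the order $\sqrt N\varepsilon^{-2}$, up to logarithms in [13], but not the coefficient $LD$.

Our contributions are as follows. Here $L$ is known only to lie in an interval $[\underline L,\overline L]$, the ratio $\kappa:=\overline L/\underline L$ is at least $2$, and $K$ exceeds an absolute constant.

- We determine the optimal number of evaluations of $G$, in the worst case over the dimension (Theorem 5.5). The first row below is the classical benchmark. Randomized costs are expectations, and in the last column a randomized method may fail to improve on $z_0$ with probability $1/10$.

| Information | Residual at most $\varepsilon$ | Also no worse than $z_0$ |
|---|---|---|
| Values and gradients | $O(K+\log\kappa)$ | $O(K+\log\kappa)$ |
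| Gradients, randomized | $\Theta(K+\sqrt K\log\kappa)$ | $\Theta(K+\sqrt{\kappa K})$ |
| Gradients, deterministic | $\Theta(K\log\kappa)$ | $\Theta(\kappa K)$ |

- We characterize the deterministic guarantees that are possible without an upper bound on $L$. For nondecreasing $\phi$, a leading term of order $\phi(L)D/\varepsilon^2$ is attainable if and only if $\int^\infty dL/\phi(L)<\infty$ (Corollary 5.2). In particular, no deterministic function-value-free method attains $LD/\varepsilon^2$ for all $L\ge\underline L$ and $D>0$.

- We give a randomized function-value-free algorithm that needs no upper bound on $L$. It uses $O(N+\sqrt N\,LD/\varepsilon^2)$ expected sample gradients whenever $\varepsilon^2<16\underline LD$, with an absolute constant (Theorem 4.4). Given $\overline L$, its cost is $O(N+\sqrt NK+\min\{K,\sqrt{NK}\}\log\kappa)$ without this restriction on $\varepsilon$. We prove that the last term is necessary. The necessity of the first two is due to [2, 17].

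Several ingredients are borrowed. Evaluating a gradient at a random point of a step is a device from nonsmooth optimization [5, 20]. The recursive gradient estimator is that of SARAH and SPIDER [7, 16], and weighted interleaving of runs is Levin's search [14]. Our hard instances develop the constant-derivative adversaries of [4, 18]. The main new tools are a descent inequality that is quadratic in the probability of observing excess curvature, and a Kraft-type inequality that charges each query across all values of $L$ at once.

Section 2 fixes the model. Section 3 constructs the algorithm, and Section 4 proves the upper bounds. Section 5 proves the lower bounds, and Section 6 concludes. The passage from (1.1) to the population problem is treated in [15, Section 5] and is not revisited.

## 2. Preliminaries

This section defines the residual and the complexity measures.

### 2.1. Notations

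We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the $i$th unit vector. The unit simplex is $\Delta_m$, the normal cone is $\mathcal N_{\mathcal X}(z)$, and $\preceq$ is the componentwise order. The symbols $O$, $\Omega$, and $\asymp$ hide absolute constants. We set

$$
\sigma_t:=2^t\underline L\quad(t=0,1,\dots),\qquad h_N(K):=\min\{K,\sqrt{NK}\},
$$

and call the index $t$ a *level*.

### 2.2. Pareto-stationarity residual

Following [15], for $z\in\mathcal X$ and $H\in\mathbb R^{n\times m}$ we define

$$
\vartheta(z;H):=\operatorname{dist}\big(0,\,H\Delta_m+\mathcal N_{\mathcal X}(z)\big),\qquad \Theta_{\mathcal X}(z):=\vartheta(z;G(z)).
$$

A point $z$ is *$\varepsilon$-stationary* if $\Theta_{\mathcal X}(z)\le\varepsilon$. Since $\|\lambda\|\le1$ on $\Delta_m$,

$$
|\vartheta(z;H)-\vartheta(z;H')|\le\|H-H'\|_F.
\tag{2.1}
$$

### 2.3. Function-value-free methods

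A *method* is given $\mathcal X,z_0,m,N,\varepsilon,\underline L$, and $\overline L$. It adaptively makes *queries* $(j,z)$ with $z\in\mathcal X$, receives $G_j(z)$, and eventually returns a point $\hat z\in\mathcal X$. All other computation is free. Counting evaluations of the full matrix $G$, as in [15], is the case $N=1$ of this model, with the whole sample regarded as one observation.

**Definition 2.1.** A method is *valid* if it almost surely returns an $\varepsilon$-stationary point on every problem of type $(\overline L,D)$, for every finite $D$. It is *improving* if, in addition, $F(\hat z)\preceq F(z_0)$ with probability at least $9/10$ on every such problem.

Let $\mathcal P(K)$ consist of all problems, in all dimensions, that have type $(L,K\varepsilon^2/L)$ for some $L\in[\underline L,\overline L]$. We denote by $Q_{\rm det}$ and $Q_{\rm ran}$ the infimum of the worst-case expected number of queries on $\mathcal P(K)$, taken over valid deterministic and valid randomized methods, respectively. The quantities $Q^+_{\rm det}$ and $Q^+_{\rm ran}$ are defined in the same way for improving methods. Our lower bounds allow the method to depend on $K$. Our algorithms do not use $K$.

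We quote two lower bounds for known constants.

**Theorem 2.2.** There are absolute constants $c,\delta_0,K_0,N_0>0$ such that the following statements hold for $m=1$, $\mathcal X=\mathbb R^n$, and given $L,D$ with $K\ge K_0$.

1. (Carmon, Duchi, Hinder, and Sidford [2].) If $N=1$, every randomized method making at most $cK$ queries fails to return an $\varepsilon$-stationary point, with probability at least $\delta_0$, on some problem of type $(L,D)$ in some dimension.
2. (Peng, Tang, and Jia [17].) If $N\ge N_0$, the same holds with $c(N+\sqrt NK)$ in place of $cK$.

Truncate a valid method and apply Markov's inequality. Using identical samples when $N<N_0$, we obtain

$$
Q_{\rm ran}=\Omega(N+\sqrt NK).
\tag{2.2}
$$

This bound is used only in Theorem 5.5.

## 3. Algorithm Design

The algorithm combines a clipped multi-gradient step with a random test of the regularization parameter.

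### 3.1. Clipped multi-gradient step

For $z\in\mathcal X$, $H\in\mathbb R^{n\times m}$, and $\sigma>0$, let

$$
p:=\arg\min_{p:\ z+p\in\mathcal X}\Big\{\max_i\langle He_i,p\rangle+\frac\sigma2\|p\|^2\Big\},\qquad r:=\frac{\varepsilon}{2\sigma}.
$$

This is the subproblem of [15] without its Tikhonov term. If $\|p\|\le r$, we set $s(z,H,\sigma):=p$ and call the step *short*. Otherwise we set $s(z,H,\sigma):=rp/\|p\|$ and call it *long*. We write $r_t:=\varepsilon/(2\sigma_t)$.

**Lemma 3.1.** The step $s=s(z,H,\sigma)$ satisfies $z+s\in\mathcal X$, $\|s\|\le r$, and

$$
\langle He_i,s\rangle\le-\sigma\|s\|^2\quad\text{for all }i.
\tag{3.1}
$$

If it is short, then

$$
\Theta_{\mathcal X}(z+s)\le\varepsilon/2+\|G(z+s)-H\|_F.
\tag{3.2}
$$

Moreover, if $\Theta_{\mathcal X}(z_0)>\varepsilon$, then $s(z_0,G(z_0),\sigma_t)$ is long for some $t$.

*Proof.* The objective of the subproblem is $\sigma$-strongly convex and vanishes at $0$. Hence $\max_i\langle He_i,p\rangle\le-\sigma\|p\|^2$. Shortening $p$ preserves this inequality and feasibility, which proves (3.1).

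By optimality, some $\lambda\in\Delta_m$ satisfies

$$-H\lambda-\sigma p\in\mathcal N_{\mathcal X}(z+p).$$

For a short step we have $\sigma\|p\|\le\varepsilon/2$, so (3.2) follows from (2.1).

If the steps from $z_0$ are short at all levels, they tend to zero. Pass to a subsequence along which $\lambda$ and $\sigma_tp$ converge. The normal-cone mapping has a closed graph, so $\Theta_{\mathcal X}(z_0)\le\varepsilon/2$. ∎

### 3.2. Witnesses of excess curvature

A triple $(j,z,y)$ is a *witness against $\sigma$* if

$$
\|G_j(y)-G_j(z)\|_F>\frac\sigma4\|y-z\|.
$$

Testing a triple takes two queries, and a witness proves that $\sigma<4L$. The next lemma shows that a step behaves well when witnesses along it are rare.

**Lemma 3.2.** Let $z,z+s\in\mathcal X$. Let $q_j$ be the measure of the set of $u\in[0,1]$ for which $(j,z,z+us)$ is a witness against $\sigma$. Then, for every $i$,

$$
F_i(z+s)-F_i(z)\le\langle\nabla F_i(z),s\rangle+\Big(\frac\sigma8+\frac L{2N}\sum_{j=1}^Nq_j^2\Big)\|s\|^2.
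\tag{3.3}
$$

*Proof.* Put

$$\varphi_j(u):=\|G_j(z+us)-G_j(z)\|_F-\frac\sigma4u\|s\|.$$

This function is continuous and vanishes at $0$. It satisfies $\varphi_j(v)-\varphi_j(u)\le L\|s\|(v-u)$ for $u\le v$.

The set $\{\varphi_j>0\}$ is a union of disjoint intervals of total length $q_j$, and $\varphi_j$ vanishes at the left endpoint of each. An interval of length $a$ therefore contributes at most $L\|s\|a^2/2$ to the integral of $\varphi_j$. Hence $\int_0^1\varphi_j\le L\|s\|q_j^2/2$. Substituting this into

$$
F_i(z+s)-F_i(z)-\langle\nabla F_i(z),s\rangle\le\frac{\|s\|}N\sum_{j=1}^N\int_0^1\|G_j(z+us)-G_j(z)\|_F\,du
$$

gives (3.3). ∎

### 3.3. Algorithm description

In Algorithm 1, all draws are independent. Sample indices are uniform on $\{1,\dots,N\}$, and $U$ is uniform on $[0,1]$. To *start level $t$* means to make $t$ the current level, return to $z_0$, and set $k:=0$ and $H_0:=G(z_0)$.

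---

**Algorithm 1. Multi-gradient descent with random curvature tests**

**Input:** $z_0$, $\varepsilon$, $\underline L$, and a probability distribution $\pi$ on the levels. Set $b:=\lceil\sqrt N\rceil$.

**Initialization.** Compute and store $G(z_0)$. Return $z_0$ if it is $\varepsilon$-stationary. Otherwise let $t_0$ be the first level at which $s(z_0,G(z_0),\sigma_t)$ is long, and let $d$ be the unit vector along that step. Start level $\max\{t_0-1,0\}$.

**Repeat**, with $t$ denoting the current level:

1. **(Step)** Set $s_k:=s(z_k,H_k,\sigma_t)$.
2. **(Test)** Draw $j_0,\dots,j_b$ and $U$. Test $(j_0,z_k,z_k+Us_k)$ and the triples $(j_l,z_k,z_k+s_k)$ for $1\le l\le b$. If any is a witness against $\sigma_t$, start level $t+1$ and go to Step 5.
3. **(Update)** Accept the step. Using the answers from Step 2, set
$$z_{k+1}:=z_k+s_k,\qquad H_{k+1}:=H_k+\frac1b\sum_{l=1}^b\big(G_{j_l}(z_{k+1})-G_{j_l}(z_k)\big).$$
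4. **(Refresh)** If $s_k$ is short or $b$ divides $k+1$, overwrite $H_{k+1}$ by $G(z_{k+1})$, and return $z_{k+1}$ if it is $\varepsilon$-stationary. Unless the algorithm has returned, increase $k$ by one.
5. **(Probes)** For each query made in Steps 2–4 of this iteration, perform one *probe*. A probe draws $v\sim\pi$, an index $j$, and $U$. If $v\ge\max\{t,t_0\}$ and $(j,z_0,z_0+Ur_vd)$ is a witness against $\sigma_v$, it starts level $v+1$.

---

The level rises only when a witness is found, so the algorithm never raises $\sigma_t$ to $8L$ or beyond. Step 2 suffices once $\sigma_t$ is within a factor $O(K)$ of $L$. The probes bring $\sigma_t$ into that range.

## 4. Complexity Analysis

We first treat deterministic methods, then Algorithm 1, and finally the requirement $F(\hat z)\preceq F(z_0)$. Throughout this section, the problem has type $(L,D)$ with $L\ge\underline L$ and $K=LD/\varepsilon^2\ge1$. The last condition can always be arranged by increasing $D$.

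### 4.1. Deterministic methods

An *exact run* with parameter $\sigma$ iterates $z_{k+1}=z_k+s(z_k,G(z_k),\sigma)$ from $z_0$. It stops at its first $\varepsilon$-stationary point.

**Lemma 4.1.** If $\sigma\ge L$, an exact run stops within $8\sigma D/\varepsilon^2+1$ steps, and no objective increases along it. Consequently,

$$Q_{\rm det}=O(NK\log\kappa),\qquad Q^+_{\rm det}=O(N\kappa K).$$

*Proof.* By (3.1) and $L$-smoothness, a step $s$ decreases every objective by at least $\sigma\|s\|^2/2$. For a long step this equals $\varepsilon^2/(8\sigma)$. By (3.2), a short step ends at a point with residual at most $\varepsilon/2+Lr\le\varepsilon$. This proves the first claim.

The run with $\sigma=\overline L$ gives the bound on $Q^+_{\rm det}$. For $Q_{\rm det}$, advance the runs with parameters $\sigma_0,\dots,\sigma_{\lceil\log_2\kappa\rceil}$ in turn until one stops. One of these parameters lies in $[L,2L)$. ∎

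**Remark 4.2.** With function values, start from $\sigma=\underline L$ and accept a step only if it decreases every objective by at least $\sigma\|s\|^2/2$. Double $\sigma$ after a rejected step, and after a short step that fails to reach an $\varepsilon$-stationary point. Neither event occurs when $\sigma\ge L$, so $\sigma<2L$ throughout and at most $16K$ long steps are accepted. This gives the benchmark of $O(K+\log\kappa)$ full evaluations, with $F(\hat z)\preceq F(z_0)$.

### 4.2. The randomized method

**Lemma 4.3.** Start a level with parameter $\sigma<8L$. Run Steps 1–4, without probes, until a witness is found or a point is returned. Let $T$ be the number of iterations. Let $R$ be the number of queries, excluding a refresh that leads to a return. Then

$$
\mathbb ET=O\Big(\frac{\sigma D}{\varepsilon^2}+\frac L\sigma\Big),\qquad
\mathbb ER=O\Big(b\Big(\frac{\sigma D}{\varepsilon^2}+\frac L\sigma\Big)\Big).
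$$

*Proof.* We may truncate the run after a fixed number of iterations and later remove the truncation by monotone convergence. Thus $T$ is bounded. Write $r=\varepsilon/(2\sigma)$.

*Witness probabilities.* For $k<T$, condition on the history before the draws of iteration $k$. Let $\alpha_k$ be the probability that $(j_0,z_k,z_k+Us_k)$ is a witness. Let $\beta_k$ be the fraction of indices $j$ for which $(j,z_k,z_k+s_k)$ is a witness. At most one iteration finds a witness, so

$$
\mathbb E\sum_{k<T}\alpha_k\le1,\qquad \mathbb E\sum_{k<T}\big(1-(1-\beta_k)^b\big)\le1.
\tag{4.1}
$$

Step $k$ is accepted with conditional probability at most $(1-\beta_k)^b$. Since $b\beta(1-\beta)^b\le1-(1-\beta)^b$, it follows that

$$
B:=Lr\sum_{k\text{ accepted}}\beta_k\qquad\text{satisfies}\qquad \mathbb EB\le\frac{Lr}b.
\tag{4.2}
$$

*Estimation error.* At iteration $k$, let $Y_j:=G_j(z_k+s_k)-G_j(z_k)$. Set $\bar Y_j:=0$ if $(j,z_k,z_k+s_k)$ is a witness, and $\bar Y_j:=Y_j$ otherwise. Then $\|\bar Y_j\|_F\le\sigma r/4$. Whether or not the step is accepted, define

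$$
\zeta_k:=\frac1b\sum_{l=1}^b\bar Y_{j_l}-\frac1N\sum_{j=1}^N\bar Y_j.
$$

These matrices are martingale differences with conditional second moment at most $V:=\sigma^2r^2/(16b)$. On an accepted step, the update in Step 3 changes the error $H-G(z)$ by

$$
\zeta_k-\frac1N\sum_{j=1}^N(Y_j-\bar Y_j).
\tag{4.3}
$$

The second term, which we call the bias term, has norm at most $Lr\beta_k$.

The refreshes divide the iterations into blocks of length at most $b$, and the error is zero at the start of each block. Let $M_{c,l}$ be the sum of the $\zeta_k$ over the first $l$ iterations of block $c$, or over all its iterations if it has fewer. Whether iteration $k$ contributes to this sum is known before its draws. Orthogonality of martingale differences therefore gives

$$
\mathbb E\sum_c\|M_{c,l}\|_F^2\le V\,\mathbb ET\qquad(0\le l\le b).
\tag{4.4}
$$

Sum (4.4) over $l<b$ and apply the Cauchy–Schwarz inequality. The martingale parts of the errors $H_k-G(z_k)$, $k<T$, then have expected total norm at most $\sqrt{bV}\,\mathbb ET$. Each bias term enters at most $b$ of these errors. By (4.2),

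$$
\mathbb E\sum_{k<T}\|H_k-G(z_k)\|_F\le\frac{\sigma r}4\,\mathbb ET+Lr.
\tag{4.5}
$$

*Unsuccessful short steps.* Let $S$ count the accepted short steps that do not lead to a return. For such a step, (3.2) gives

$$\|G(z_{k+1})-H_k\|_F>\varepsilon/2=\sigma r.$$

Step 3 changes $H$ by at most $\sigma r/4$, so the error just before the refresh exceeds $3\sigma r/4$. The step ends some block $c$. Hence either $\|M_{c,b}\|_F>\sigma r/2$, or this block contributes more than $\sigma r/4$ to $B$. From (4.2) and (4.4),

$$
\mathbb ES\le\frac{\mathbb ET}{4b}+\frac{4L}{\sigma b}.
\tag{4.6}
$$

*Descent.* The first $T-1$ steps are accepted, and at least $T-1-S$ of them are long. Apply (3.1) and (3.3), using $q_j^2\le q_j$. For $k<T-1$ we obtain

$$
F_i(z_{k+1})-F_i(z_k)\le-\sigma\|s_k\|^2+r\|H_k-G(z_k)\|_F+\Big(\frac\sigma8+\frac{L\alpha_k}2\Big)r^2.
$$

Choose $i$ as in Assumption 1, sum over $k$, and divide by $\sigma r^2=\varepsilon^2/(4\sigma)$. By (4.1) and (4.5),

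$$
\mathbb ET-1-\mathbb ES\le\frac{4\sigma D}{\varepsilon^2}+\frac38\,\mathbb ET+\frac{3L}{2\sigma}.
$$

Together with (4.6), this yields

$$
\frac38\,\mathbb ET\le1+\frac{4\sigma D}{\varepsilon^2}+\frac{11L}{2\sigma}.
$$

Since $1<8L/\sigma$, the first bound follows. Finally,

$$R\le2(b+1)T+NT/b+NS.$$

The second bound now follows from (4.6) and $N\le b^2$. ∎

**Theorem 4.4.** Algorithm 1 almost surely returns an $\varepsilon$-stationary point. Its expected number of queries is

$$
O\Big(N+\sqrt NK+\frac{h_N(K)}{\pi_{t^*}}\Big),\qquad t^*:=\Big\lfloor\log_2\frac{\varepsilon^2}{16\underline LD}\Big\rfloor.
\tag{4.7}
$$

The last term is omitted if $t^*<0$, that is, if $\varepsilon^2<16\underline LD$.

*Proof.* We may assume that $z_0$ is not $\varepsilon$-stationary. Suppose first that the initial parameter is at least $4L$. It then exceeds $\underline L$, so the initial level is $t_0-1$ and the first step is short. There is no witness, and (3.2) shows that the first refresh leads to a return. The cost is $O(N)$.

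In all other cases, every visited level has $\sigma_t<8L$. There are finitely many such levels, each is visited at most once, and probes can only shorten a visit. Lemma 4.3 therefore gives almost sure termination. The returned point is $\varepsilon$-stationary because it is tested with the exact matrix $G$.

We next bound the cost incurred before

$$
\sigma_t>\frac L{32K}.
\tag{4.8}
$$

If $t^*<0$, then (4.8) holds at every level. Otherwise,

$$
\frac L{32K}<\sigma_{t^*}\le\frac L{16K}=\frac{\varepsilon^2}{16D}.
$$

Thus (4.8) also holds from the start if $t^*<t_0$.

Suppose that $t^*\ge t_0$, and write $\sigma=\sigma_{t^*}$ and $r=r_{t^*}$. The point $z_0+rd$ is feasible. By (3.1), $\langle\nabla F_i(z_0),d\rangle\le-\varepsilon/2=-\sigma r$ for all $i$. Moreover, $D\le\sigma r^2/4$. Apply Lemma 3.2 with $s=rd$ to the objective in Assumption 1:

$$
-\frac{\sigma r^2}4\le-\sigma r^2+\Big(\frac\sigma8+\frac L{2N}\sum_jq_j^2\Big)r^2.
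$$

It follows that $A:=N^{-1}\sum_jq_j^2\ge\sigma/L>1/(32K)$. Since $0\le q_j\le1$,

$$
\frac1N\sum_jq_j\ge\max\Big\{A,\sqrt{A/N}\Big\}\ge\frac1{32\,h_N(K)}.
$$

Each probe therefore draws a witness at level $t^*$ with probability at least $\pi_{t^*}/(32h_N(K))$. After the first such draw, the current level exceeds $t^*$. Every iteration that does not return makes one probe per other query, and a single iteration costs $O(N)$. Hence the expected cost incurred before (4.8) is $O(N+h_N(K)/\pi_{t^*})$.

It remains to sum Lemma 4.3 over the levels with $L/(32K)<\sigma_t<8L$. Both sums are geometric:

$$
\sum_t\frac{\sigma_tD}{\varepsilon^2}\le16K,\qquad\sum_t\frac L{\sigma_t}\le64K.
$$

The probes multiply the cost by at most three. The initialization and the returning refresh add $2N$. This proves (4.7). ∎

The choice $\pi_t=1/((t+1)(t+2))$ requires no upper bound on $L$. If $\overline L$ is available, take $\pi$ uniform on $\{0,\dots,\lceil\log_2\kappa\rceil\}$. Since $t^*\le\log_2\kappa$, we obtain

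$$
Q_{\rm ran}=O\big(N+\sqrt NK+h_N(K)\log\kappa\big).
\tag{4.9}
$$

### 4.3. Improving every objective

Now let $N=1$, so that $H_k=G(z_k)$ at every iteration. Assume that $L\le\overline L$, use the uniform distribution $\pi$ above, and fix $\delta\in(0,1)$.

We add a *final check*. Suppose that Step 4 is about to return $z_T$ at level $t$, after the steps $s_0,\dots,s_{T-1}$. Before returning, perform

$$
M:=\Big\lceil\sqrt{\overline LT/\sigma_t}\ \ln(2^{t+1}/\delta)\Big\rceil
$$

independent tests. Each test draws $k<T$ with probability proportional to $\|s_k\|$, draws $U$, and starts level $t+1$ if $(1,z_k,z_k+Us_k)$ is a witness against $\sigma_t$. Each test is followed by one probe. If a test or a probe starts a new level, abandon the check and go to Step 5. Otherwise return $z_T$.

**Theorem 4.5.** Let $N=1$ and $L\le\overline L$. Algorithm 1 with the final check almost surely returns an $\varepsilon$-stationary point $\hat z$, and $F(\hat z)\preceq F(z_0)$ with probability at least $1-\delta$. Its expected number of queries is

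$$O\big(K+\sqrt{\kappa K}\,\log(2/\delta)\big).$$

*Proof.* Each level contains at most one check, and the level still rises only on a witness. Termination and stationarity follow as before.

Condition on the path submitted to a check. Its length $\ell:=\sum_{k<T}\|s_k\|$ is positive, because $z_T$ is $\varepsilon$-stationary and $z_0$ is not. Let $q^{(k)}$ be the witness probability along step $k$. One test finds a witness with probability

$$q:=\frac1\ell\sum_kq^{(k)}\|s_k\|.$$

Summing (3.3) and using (3.1), we obtain, for every $i$,

$$
\begin{aligned}
F_i(z_T)-F_i(z_0)&\le-\frac{7\sigma_t}8\sum_k\|s_k\|^2+\frac{\overline L}2\sum_k\big(q^{(k)}\|s_k\|\big)^2\\
&\le\Big(-\frac{7\sigma_t}{8T}+\frac{\overline Lq^2}2\Big)\ell^2.
\end{aligned}
$$

If any objective has increased, then $q^2>\sigma_t/(\overline LT)$. All $M$ tests then miss with probability at most $e^{-qM}\le\delta2^{-t-1}$. Summing over the levels bounds the failure probability by $\delta$.

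Each test is followed by a probe. The proof of Theorem 4.4 therefore still bounds the expected cost incurred before (4.8) by $O(\sqrt K\log\kappa)$, which is $O(\sqrt{\kappa K})$. After that point, the cost outside the checks is $O(K)$. At most $O(\log(2K))$ further levels are visited, and $\mathbb ET=O(K)$ at each. By Jensen's inequality, their checks have expected cost

$$
O\Big(\log(2K)+\sum_{t\ge0}\sqrt{2^{-t}\kappa K}\,\ln(2^{t+1}/\delta)\Big).
$$

Summing the series completes the proof. ∎

**Remark 4.6.** For $N=1$, the matrices $\zeta_k$ vanish. The remaining arguments need only a matrix norm that dominates $\|H\lambda\|$ for $\lambda\in\Delta_m$. The Frobenius norm can therefore be replaced by the largest column norm. All upper bounds for full evaluations then hold with $L$ equal to the largest Lipschitz constant of the gradients $\nabla F_i$, without any factor depending on $m$.

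## 5. Lower Bounds and Optimal Complexity

The constructions in this section use $n=m=1$, $\mathcal X=\mathbb R$, and $z_0=0$, and their average objectives are coercive. We write $f_j$ for the $j$th sample function, normalize $f_j(0)=0$, and put $g:=2\varepsilon$. Appending copies of the linear objective $-gz$ gives the same bounds for every $m$.

We repeatedly use the following fact. Over an interval of length $a$, the distance to the nearer endpoint has integral $a^2/4$.

### 5.1. Deterministic methods

The next inequality shows that a deterministic method must divide its queries among the possible values of $L$.

**Theorem 5.1.** Let $I$ be a finite set of levels. Suppose that, for every $t\in I$, a deterministic method returns an $\varepsilon$-stationary point within $T$ queries on all problems of type $(\sigma_t,K_t\varepsilon^2/\sigma_t)$. Then

$$
\sum_{t\in I}(K_t-4)\le32\Big(1+\frac TN\Big).
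\tag{5.1}
$$

*Proof.* Answer every query with $-g$, until the method returns or attempts to exceed $T$ queries. Let $T_j$ be the number of answered queries with index $j$. Let $S_j$ consist of $0$, the positive points queried with index $j$, and the returned point if there is one and it is positive. There are at most $T_j+1$ gaps between consecutive points of $S_j$.

For $L>0$, define

$$
f_j'(z):=\begin{cases}-g,&z\le0,\\-g+L\operatorname{dist}(z,S_j),&z\ge0.\end{cases}
$$

These derivatives are $L$-Lipschitz and agree with all the answers. A returned point has residual $g>\varepsilon$. Thus the method does not solve this problem within $T$ queries.

Put $\psi(u):=\max\{u-u^2/4,0\}$. Across a gap of length $a$, the function $f_j$ changes by

$$
-ga+\frac{La^2}4\ge-\frac{g^2}L\,\psi\Big(\frac{La}g\Big).
$$

For $z>0$, let $x$ be the last point of $S_j$ not exceeding $z$. The change from $x$ to $z$ is at least $-g(z-x)+L(z-x)^2/4$, which is at least $-g^2/L$. Also, $f_j\ge0$ on $(-\infty,0]$. Consequently,

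$$
\frac{L\,(F(0)-\inf F)}{\varepsilon^2}\le4+\frac4N\sum_{j=1}^N\ \sum_{\text{gap lengths }a\text{ of }S_j}\psi\Big(\frac{La}g\Big).
\tag{5.2}
$$

For $L=\sigma_t$ with $t\in I$, the left side of (5.2) must exceed $K_t$. Otherwise the constructed problem would contradict the hypothesis.

The sets $S_j$ do not depend on $t$. Since $\psi(u)\le u$ and $\psi(u)=0$ for $u\ge4$, every gap satisfies $\sum_t\psi(\sigma_ta/g)\le8$. There are at most $T+N$ gaps in total. Summing (5.2) over $t\in I$ gives (5.1). ∎

Higher derivatives do not circumvent this bound. Replacing the distance by $\max\{\operatorname{dist}(z,S_j)-\eta,0\}$ makes each $f_j$ affine near its query points, and letting $\eta\downarrow0$ gives (5.1) again.

**Corollary 5.2.** Fix $N$, and let $\phi:[\underline L,\infty)\to(0,\infty)$ be nondecreasing. For a deterministic method that receives no upper bound on $L$, let $T(L,D,\varepsilon)$ be the worst-case number of queries it needs to return an $\varepsilon$-stationary point on problems of type $(L,D)$. The following statements are equivalent.

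1. There are such a method and a constant $C$ for which
$$\limsup_{\varepsilon\downarrow0}\ \varepsilon^2\,T(L,D,\varepsilon)\le C\phi(L)D\qquad\text{for all }L\ge\underline L,\ D>0.$$
2. $\displaystyle\int_{\underline L}^\infty\frac{dL}{\phi(L)}<\infty$.

*Proof.* Since $\phi$ is monotone, statement 2 is equivalent to

$$Z:=\sum_{t\ge0}\frac{\sigma_t}{\phi(\sigma_t)}<\infty.$$

Assume statement 1. Fix $J$ and put $D_t:=1/(2C\phi(\sigma_t))$ for $t\le J$. For small $\varepsilon$, all the types $(\sigma_t,D_t)$ are solved within $\varepsilon^{-2}$ queries. Apply (5.1) with $K_t=\sigma_tD_t/\varepsilon^2$, multiply by $\varepsilon^2$, and let $\varepsilon\downarrow0$. This gives $\sum_{t\le J}\sigma_t/\phi(\sigma_t)\le64C/N$ for every $J$.

Conversely, assume that $Z<\infty$, and put $w_t:=\sigma_t/(Z\phi(\sigma_t))$. Schedule step $k\ge1$ of the exact run with parameter $\sigma_{t+1}$ at time $k/w_t$. At most $u$ steps in total are scheduled by time $u$. If $\sigma_t\le L<\sigma_{t+1}$, Lemma 4.1 shows that some run stops after a total of at most

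$$
\frac{16\sigma_tD/\varepsilon^2+1}{w_t}\le\frac{16Z\phi(L)D}{\varepsilon^2}+\frac1{w_t}
$$

steps. Each step costs $N$ queries, so statement 1 holds. ∎

Thus the growth rates $L$ and $L\log L$ are unattainable, whereas $L(\log L)^{1+\eta}$ is attainable for every $\eta>0$. The obstruction applies to every deterministic rule for updating the regularization parameter from gradients, including the rule of [15].

### 5.2. Randomized methods

**Theorem 5.3.** If $K\ge1024$, then $Q_{\rm ran}=\Omega\big(h_N(K)\log\kappa\big)$.

*Proof.* We construct a random problem. Put $J:=\lfloor\log_2\kappa\rfloor+1$, draw $t$ uniformly from $\{0,\dots,J-1\}$, and set $L:=\sigma_t$. Draw a uniformly random set $A$ of $\lceil1024N/K\rceil$ sample indices, and put $\alpha:=|A|/N$. For $l\ge0$, define

$$
x_l:=\frac{2^lKg}{8L},\qquad w_l:=\frac{16\cdot2^{-l/2}}{\sqrt{\alpha K}}\,x_l\le\frac{x_l}2.
$$

Place an open interval $W_l$ of length $w_l$ uniformly at random inside $[x_l,2x_l]$, and let $W:=\bigcup_lW_l$. Set

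$$
f_j'(z):=-g+\mathbf 1_{\{j\in A\}}\,L\operatorname{dist}(z,\mathbb R\setminus W).
$$

Each derivative is $L$-Lipschitz. Relative to the line $-gz$, the interval $W_l$ raises $F$ by $\alpha Lw_l^2/4=8gx_l$. Hence $F(z)\ge gz$ on $[2x_l,4x_l]$ for every $l$. For $z\le2x_0$, we have $F(z)\ge-2gx_0=-K\varepsilon^2/L$. The problem therefore belongs to $\mathcal P(K)$.

Call a query *informative* if its answer differs from $-g$, and fix a query $(j,z)$. For each $t$, at most one $l$ satisfies $z\in[x_l,2x_l)$. Different values of $t$ give different values of $l$. For such a pair,

$$
\mathbb P(z\in W_l\mid t)\le\frac{w_l}{x_l-w_l}\le\frac{32\cdot2^{-l/2}}{\sqrt{\alpha K}}.
$$

The event $j\in A$ is independent of $W$ and has probability $\alpha\le1024/K+1/N$. The query is therefore informative with probability at most

$$
\frac{110}J\sqrt{\frac\alpha K}\le\frac{3630}{J\,h_N(K)}=:\rho.
$$

If all answers equal $-g$, a valid method almost surely never returns. Indeed, suppose otherwise. For some $x>0$, it would then return with positive probability while keeping all its queries and its output below $x$. It would thus be invalid on the problem with $f_j'(z)=-g+\overline L\max\{z-x,0\}$.

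A valid method must therefore make an informative query. Condition on its internal randomness. Up to the first informative query, it follows a fixed sequence of queries. A union bound gives $\mathbb P(\text{cost}\le u)\le\rho u$ for all $u\ge0$. Its expected cost on the random problem is thus at least $1/(2\rho)$, which proves the claim. ∎

### 5.3. Improving methods

**Theorem 5.4.** If $K\ge4$, then

$$
Q^+_{\rm det}\ge N\Big(\frac{\kappa K}{64}-1\Big),\qquad Q^+_{\rm ran}\ge\frac9{10}\Big\lfloor\frac{\sqrt{\kappa K}}9\Big\rfloor.
$$

*Proof.* Put $D:=K\varepsilon^2/\underline L$ and $\ell:=K\varepsilon/(4\underline L)$. Consider the reference problem with

$$f_j'(z):=-g+\underline L\max\{z-\ell,0\}\qquad\text{for all }j.$$

Its gap is $g\ell+g^2/(2\underline L)\le D$, so it lies in $\mathcal P(K)$. All its $\varepsilon$-stationary points exceed $\ell$.

Add to each $f_j'$ a nonnegative $\overline L$-Lipschitz function supported in $[0,\ell]$. The perturbed problem has type $(\overline L,D)$. If the average integral of the added functions exceeds $D$, then every $z\ge\ell$ is strictly worse than $0$ for the perturbed problem. We also note that $\overline L\ell^2/4=\kappa KD/64$.

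Suppose that a deterministic improving method makes $T$ queries on the reference problem, of which $T_j$ have index $j$. Let $S_j$ consist of $0$, $\ell$, and the points of $[0,\ell]$ queried with index $j$. Add $\overline L\operatorname{dist}(z,S_j)$ to $f_j'$ on $[0,\ell]$. No answer changes, so the output is unchanged. By convexity, the average integral is at least

$$
\frac1N\sum_{j=1}^N\frac{\overline L\ell^2}{4(T_j+1)}\ge\frac{\kappa KD}{64\,(T/N+1)}.
$$

This quantity cannot exceed $D$, which proves the first bound.

For the second bound, let $M:=\lfloor\sqrt{\kappa K}/9\rfloor$, which we may assume is positive. Divide $[0,\ell]$ into $M$ equal intervals. Choose one, and add to every $f_j'$ the function $\overline L$ times the distance to the complement of that interval. Its integral is $\kappa KD/(64M^2)>D$.

If a run on the reference problem avoids the interior of the chosen interval, the same run occurs on the perturbed problem and fails to improve on $0$. On the reference problem, an improving method must therefore query each of the $M$ interiors with probability at least $9/10$. These interiors are disjoint, so its expected cost is at least $9M/10$. ∎

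### 5.4. Optimal complexity

**Theorem 5.5.** There is an absolute constant $K_1$ such that the following statements hold for all $K\ge K_1$ and $\kappa\ge2$.

1. For every $N$,
$$Q_{\rm det}\asymp NK\log\kappa,\qquad Q^+_{\rm det}\asymp N\kappa K.$$
2. For full evaluations, that is, for $N=1$,
$$Q_{\rm ran}\asymp K+\sqrt K\log\kappa,\qquad Q^+_{\rm ran}\asymp K+\sqrt{\kappa K}.$$
3. For every $N$,
$$Q_{\rm ran}\asymp N+\sqrt NK+\min\{K,\sqrt{NK}\}\log\kappa.$$

*Proof.* The upper bounds are Lemma 4.1, inequality (4.9), and Theorem 4.5 with $\delta=1/10$.

For the lower bounds in statement 1, use Theorem 5.4, and apply Theorem 5.1 with $K_t=K$ for $0\le t\le\lfloor\log_2\kappa\rfloor$. For statements 2 and 3, combine Theorems 5.3 and 5.4 with (2.2) and the inequality $Q^+_{\rm ran}\ge Q_{\rm ran}$. ∎

Statement 1 uses no external result. Statement 2 uses [2] for the term $K$, and statement 3 also uses [17] for the terms $N+\sqrt NK$.

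## 6. Conclusion

When the Lipschitz constant is unknown, discarding function values has a cost that the exponent $\varepsilon^{-2}$ does not reveal. A deterministic method pays a factor $\log\kappa$ to reach stationarity. If it must also guarantee that no objective has increased, it can do no better in the worst case than to use the upper bound $\overline L$.

Randomization replaces these factors by additive terms, which cannot be removed. For example, when $\log\kappa\asymp K$, reaching stationarity takes on the order of $K$ full evaluations with function values, $K^{3/2}$ with gradients and randomization, and $K^2$ with gradients and no randomization.

Two questions remain open. We have determined the randomized complexity of improving every objective only for full evaluations, and not for individual sample gradients with $N>1$. Our variance-reduced bound also assumes a common Lipschitz constant for all samples, and we do not know whether it holds under mean-square smoothness.
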